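# Bandit Linear Optimization without Reading the Oracle's Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito et al. showed that a linear optimization oracle for an action set in $\mathbb R^d$ suffices for $\tilde O(\sqrt T)$ regret with bandit feedback, as it does with full information. Their algorithms compute with the vectors that the oracle returns, whereas Follow the Perturbed Leader merely plays them. We prove that this difference cannot be removed, and we determine its price. A *blind* player submits an objective to the oracle and sees only the loss of the returned action. For every $d\ge2$, the minimax regret of blind players is $\Theta(T^{d/(d+1)})$ over arbitrary action sets and $\Theta(T^{(d+1)/(d+3)})$ over strongly convex ones, in both the stochastic and the non-stochastic setting.

In the stochastic setting, a smooth boundary removes this curse of dimensionality. For fixed $d$ and a fixed, known, sufficiently small smoothness radius, the minimax regret is $T^{(3d+1)/(4d+4)}$ up to logarithmic factors. We also give an efficient algorithm for this setting whose regret is polynomial in $d$ and of order $T^{3/4}$, up to logarithmic factors. The order improves to $\sqrt T$ if the set is also strongly convex.

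# 1 Introduction

In *bandit linear optimization*, a player repeatedly picks an action $a_t$ from a set $\mathcal A\subseteq\mathbb R^d$ and observes the loss $\ell_t^\top a_t$. The set is often too large to list, and is accessed through an *oracle* $\mathcal O$ that maps an objective $w$ to a minimizer of $w^\top a$ over $\mathcal A$. Ito et al. [1] proved that such access is enough for $\tilde O(\sqrt T)$ regret, where $\tilde O$ hides factors polynomial in $d$ and $\log T$. Their result is the bandit counterpart of Follow the Perturbed Leader (FPL) [2].

The two results use the oracle differently. FPL forms an objective from past losses and lets the oracle's answer be executed. It never needs the coordinates of that answer. The algorithms of [1] need those coordinates to separate, to decompose, and to estimate losses. The distinction matters when someone else runs the optimizer. An operator may set the link weights of a routing system and measure total delay without seeing the route. A platform may broadcast scoring weights to devices that choose among private items and report only an outcome.

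We ask whether the guarantees of [1] can be strengthened to hold for players that, like FPL, do not read the oracle's output. We call such players *blind*.

## 1.1 Our Contribution

Throughout, $d\ge2$, actions and loss vectors have Euclidean norm at most one, and $\bar R_T$ is the expected regret. The letters $c,C>0$ in the theorems denote absolute constants. Section 3 gives the formal definitions.

For general action sets the answer is negative, even in the plane.

**Theorem 1.** *For arbitrary action sets, the following hold.*

- *Every player that acts through the oracle and reads at most $B\le\frac{d-1}2\log_2T$ bits about it has $\bar R_T\ge c\,2^{-B/(d+1)}\,T^{d/(d+1)}$ on some stochastic instance. The action set of this instance contains a ball of radius $1/20$.*
- *Some blind player ($B=0$) has $\bar R_T\le CT^{d/(d+1)}$, even in the non-stochastic setting.*

Thus blind players suffer linear regret until $T$ is exponential in $d$. Moreover, regret $A\sqrt T$ requires reading $\frac{d-1}2\log_2T-O(d\log(2A))$ bits. The stochastic algorithm of [1] reads $\mathrm{poly}(d,\log T)$ bits, under the precision convention of its Remark 1.

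We next consider curved sets. A strongly convex set has no flat faces, and a smooth set has no corners. The first property helps little.

**Theorem 2.** *Every blind player has $\bar R_T\ge cT^{(d+1)/(d+3)}$ on some stochastic instance with a $1$-strongly convex action set. Some blind player has $\bar R_T\le C(1+\rho)T^{(d+1)/(d+3)}$ on all $\rho$-strongly convex sets, even in the non-stochastic setting.*

The second property keeps the exponent away from one.

**Theorem 3.** *In the stochastic setting, suppose that the action set is $r$-smooth and $r$ is known. Algorithm 1 is blind and has the following properties.*

- *It satisfies $\bar R_T\le\mathrm{poly}(d,1/r,\log T)\,T^{3/4}$.*
- *If the set is also $\rho$-strongly convex, then $\bar R_T\le(1+\rho)\,\mathrm{poly}(d,1/r,\log T)\sqrt T$.*
- *It performs $\mathrm{poly}(d)\,(T+\log(1/r))$ operations on real numbers.*

**Theorem 4.** *Every blind player has $\bar R_T\ge cT^{(3d+1)/(4d+4)}$ on some stochastic instance with a $\frac1{40}$-smooth action set. In the stochastic setting with an $r$-smooth set and known $r$, Algorithm 2 is blind and attains this rate up to a factor $C_{d,r}(\log 2T)^{C_d}$.*

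In particular, no smaller exponent can replace $3/4$ in Theorem 3 for all dimensions. Table 1 collects the rates. We leave its last two rows open in the non-stochastic setting.

**Table 1: Optimal exponent of $T$, for fixed $d$, $\rho\ge1$ and $r\le1/40$**

| Oracle's output | Action sets | Setting | Exponent |
|---|---|---|---|
| Read [1] | Arbitrary | Both | $1/2$ |
| **Not read** | Arbitrary | Both | $d/(d+1)$ |
| **Not read** | Strongly convex | Both | $(d+1)/(d+3)$ |
| **Not read** | Smooth | Stochastic | $(3d+1)/(4d+4)$ |
| **Not read** | Smooth and strongly convex | Stochastic | $1/2$ |

The lower bound in the last row is the usual $\Omega(\sqrt T)$ bound for a biased coin $\ell_t=\pm\mathbf e_1$ on the unit ball.

Our lower bounds vary the action set together with the loss vector, so that the two changes cancel in the feedback. Exact cancellation is possible when corners are allowed. For smooth sets, we construct a deformed ball that hides a rotation of the loss vector by an angle of order $\alpha$, up to an error $O(\alpha^2)$.

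Our algorithms locate the mean loss vector by cutting planes. The observed loss is a nonconvex and possibly discontinuous function of the objective. We show that from any simplex of objectives one can estimate a matrix of trace zero whose rows are valid inequalities for the mean loss vector. Some diagonal entry is nonnegative, and its row cuts off a vertex of the simplex.

# 2 Related Work

The closest work is [1]. The recent perturbed-leader algorithm of Wei [3] also achieves $\tilde O(\sqrt T)$ bandit regret from an oracle, and it too builds its estimator from the returned actions. Recent lower bounds for linear optimization oracles [4; 5; 6] limit the number of calls and let the dimension grow with $T$. Ours hold in every fixed dimension. With full information, the fact that perturbed-leader forecasts need not know the action set underlies U-calibration [7]. We know of no earlier regret bounds for the blind bandit model.

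The upper bounds in Theorems 1 and 2 are routine discretizations, and $d/(d+1)$ is the exponent of Lipschitz bandits on a sphere [8]. Our lower bounds follow the usual plan of hiding one good arm [9]. That plan has been applied to best-responding agents in pricing [10] and contract design [11], where the two parties have different interests. Here the optimizer would return the best action if it were given the mean loss vector. Roth, Ullman and Wu [12] steer an optimizing agent whose response is observed.

Cutting planes were used for noisy convex bandits in [13]. Lee and Valiant [14] combined smoothing with the ellipsoid method for star-convex functions. Our loss functions are monotone along rays from the optimum, but need not be star-convex. As in [1], we make progress by excluding one of a few candidates near the center of a convex body.

# 3 Problem Setting

Let $\mathbb B$ be the closed Euclidean unit ball. An instance has a compact set $\mathcal A\subseteq\mathbb B$ whose convex hull $\mathcal K$ has positive volume, a measurable oracle $\mathcal O(w)\in\arg\min_{a\in\mathcal A}w^\top a$, and loss vectors $\ell_t\in\mathbb B$. This is Assumption 1 of [1] with $L=R=1$.

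A *blind player* knows $d$ and $T$, but not $\mathcal A$ or $\mathcal O$, and may randomize. In round $t$ it submits $w_t\ne0$, the action $a_t=\mathcal O(w_t)$ is played, and it observes only $z_t=\ell_t^\top a_t$. A player that *reads $B$ bits* may also ask $B$ adaptive yes/no questions about $(\mathcal A,\mathcal O)$ during the game. For example, it may ask for a binary digit of a coordinate of $\mathcal O(w)$. The regret is
$$\bar R_T=\max_{a\in\mathcal A}\mathbf E\sum_{t=1}^T\ell_t^\top(a_t-a).$$
In the *stochastic setting* the $\ell_t$ are i.i.d. In the *non-stochastic setting* they may depend on earlier rounds.

*Definition 1.* The action set is *$r$-smooth* if $\mathcal K=\mathcal K_0+r\mathbb B$ for a compact convex set $\mathcal K_0$. It is *$\rho$-strongly convex* if $\mathcal K$ is an intersection of balls of radius $\rho$.

# 4 Preliminaries

## 4.1 The Gap of an Objective

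Define $\Delta_\theta(w)=\theta^\top\mathcal O(w)-\min_{a\in\mathcal K}\theta^\top a$, and write $\hat w=w/\|w\|$. In the stochastic setting with $\theta=\mathbf E\ell_t$, we have $\bar R_T=\mathbf E\sum_t\Delta_\theta(w_t)$.

**Lemma 1.** *Let $\theta,w,w'\neq0$.*

**(a)** *$\Delta_\theta(w)\le2\|\theta-\lambda w\|$ for every $\lambda\ge0$.*

**(b)** *If the set is $\rho$-strongly convex, then $\Delta_\theta(w)\le\frac\rho2\|\theta\|\,\|\hat w-\hat\theta\|^2$.*

**(c)** *If $w'=\lambda w+\lambda'x$ with $\lambda,\lambda'>0$, then $x^\top\mathcal O(w')\le x^\top\mathcal O(w)$. Consequently $\Delta_\theta(w')\le\Delta_\theta(w)+2\|\theta-x\|$.*

*Proof.* For (a), every $a\in\mathcal K$ satisfies $w^\top(\mathcal O(w)-a)\le0$ and $\|\mathcal O(w)-a\|\le2$.

For (b), a $\rho$-strongly convex set lies in the ball of radius $\rho$ centered at $\mathcal O(w)+\rho\hat w$ [15]. Minimizing over this ball gives $\Delta_\theta(w)\le\rho(\|\theta\|-\theta^\top\hat w)$.

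For (c), the vector $v=\mathcal O(w')-\mathcal O(w)$ satisfies $w'^\top v\le0\le w^\top v$. Hence $x^\top v\le0$ and $\theta^\top v\le(\theta-x)^\top v$. $\square$

*Proof of the upper bounds in Theorems 1 and 2.* For $\delta\le2$, comparing volumes in a spherical shell gives a $\delta$-net of the unit sphere with $N\le2d(1+2/\delta)^{d-1}\le(16/\delta)^{d-1}$ points. For $\delta>2$, one point suffices. Treat the net points as arms, and run an adversarial bandit algorithm with expected regret $O(\sqrt{NT})$ against each fixed arm [16].

Apply Lemma 1 with $\theta=\mathbf E\sum_t\ell_t$. Restricting the comparator to the net costs at most $2\delta T$ in general, and at most $\rho\delta^2T/2$ for strongly convex sets. Take $\delta=16T^{-1/(d+1)}$ and $\delta=16T^{-1/(d+3)}$, respectively. $\square$

## 4.2 Shallow Cuts

For an ellipsoid $\mathcal E$, let $\mathcal E(\lambda)$ be its copy scaled by $\lambda$ about its center.

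**Theorem 5** (Section 3.3 in [17]). *Let $\mathcal E$ be a $(d-1)$-dimensional ellipsoid, and suppose that a closed halfspace omits a point of $\mathcal E(\frac1{2d})$. With $\mathrm{poly}(d)$ operations, one can find an ellipsoid that contains the intersection of $\mathcal E$ with the halfspace and has volume at most $\exp(-\frac1{20d})\mathrm{Vol}(\mathcal E)$.*

We call this update a *cut*. For $d=2$ it simply shortens an interval.

# 5 Lower Bounds

## 5.1 Hiding a Good Objective

**Lemma 2.** *For $i\in[N]$, let $\mathcal A_i\subseteq\frac14\mathbb B$ have oracle $\mathcal O_i$, let $\theta_i$ be a unit vector, and put $f_i(w)=\theta_i^\top\mathcal O_i(w)$. Suppose that there are $\varepsilon>0$, a function $f_0$ with values in $[-\frac14,\frac14]$, and disjoint sets $\mathcal C_i$ such that*

1. *$f_i(w)\ge\min_{a\in\mathcal A_i}\theta_i^\top a+\varepsilon$ for all $w\notin\mathcal C_i$;*
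2. *$|f_i(w)-f_0(w)|\le\frac1{100\sqrt T}+\varepsilon\mathbf 1[w\in\mathcal C_i]$ for all $w\neq 0$;*
3. *$N\ge2^{B+16}\max\{1,\varepsilon^2T\}$.*

*Then every player that reads $B$ bits has $\bar R_T\ge\varepsilon T/8$ on a stochastic instance whose action set is a translate of some $\mathcal A_i$.*

*Proof.* In instance $i$, translate the set and the oracle by $\frac34\theta_i$. Let $\ell_t=\exp(-X_t)\theta_i$, where the $X_t$ are i.i.d. with density $q(x)=2\sin^2(\pi x)$ on $[0,1]$. The feedback is $\exp(-X_t)(\frac34+f_i(w_t))$.

Let $\mathbf P_i$ be the law of the game on instance $i$. Let $\mathbf P_i'$ be the law when $f_0$ replaces $f_i$ in the feedback, while questions are still answered for instance $i$. Let $\mathbf P_0$ be the law when the feedback uses $f_0$ and the answers are independent fair bits. Set $m=\lfloor\min\{T/2,10^{-4}\varepsilon^{-2}\}\rfloor$, and let $E_i$ be the event that more than $m$ submitted objectives lie in $\mathcal C_i$.

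We first compare $\mathbf P_i$ and $\mathbf P_i'$. Since $\int((\sqrt q)')^2=\pi^2$, the Hellinger affinity between $q$ and its shift by $\delta$ is at least $1-\pi^2\delta^2/2$. The logarithm is $2$-Lipschitz on $[\frac12,1]$. Hence the two feedback laws at $w$ have affinity at least $1-20(f_i(w)-f_0(w))^2$.

Stop the game when the $(m+1)$-th objective in $\mathcal C_i$ is submitted, before its feedback arrives. Along every history, the one-round affinity deficits sum to at most
$$40\,(10^{-4}+m\varepsilon^2)\le0.008.$$
Backward induction, using $(1-x)(1-y)\ge1-x-y$, shows that the two stopped games have affinity at least $0.992$. Their total variation distance is therefore at most $\sqrt{0.016}<1/4$.

Whatever the noise and the player's coins, the random answers all agree with instance $i$ with probability at least $2^{-B}$. It follows that
$$\mathbf P_i(E_i)\le\tfrac14+\mathbf P_i'(E_i)\le\tfrac14+2^B\mathbf P_0(E_i).$$
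Disjointness gives $\sum_i\mathbf P_0(E_i)\le T/(m+1)\le\max\{2,10^4\varepsilon^2T\}$. By condition 3, some $i$ has $\mathbf P_i(E_i)\le1/2$. Outside $E_i$, at least $T/2$ rounds have gap at least $\varepsilon\,\mathbf E\exp(-X_t)\ge\varepsilon/2$. $\square$

## 5.2 The Three Constructions

Fix $c_0=2^{-40}$. We use the fact that a ball of radius $R$ in $\mathbb R^{d-1}$ contains a $\delta$-separated set of at least $(R/\delta)^{d-1}$ points.

**Arbitrary sets: proof of the lower bound in Theorem 1.** Let $\varepsilon=c_0(2^BT)^{-1/(d+1)}$. Let $g$ range over a largest $60\varepsilon$-separated subset of the unit ball of $\mathbb R^{d-1}$. Put
$$n_g=\sqrt{1+\|g\|^2},\qquad\theta_g=(g,1)/n_g,\qquad a_g(x,\zeta)=(x,\;n_g\zeta-g^\top x).$$
Then $\theta_g^\top a_g(x,\zeta)=\zeta$. The action set is a sheared cylinder with one extra point:
$$\mathcal A_g=\{a_g(x,\zeta):\|x\|\le\tfrac1{20},\ |\zeta|\le\tfrac1{20}\}\cup\{a_g(0,-\tfrac1{20}-\varepsilon)\}.$$
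It satisfies $\frac1{20}\mathbb B\subseteq\mathcal A_g\subseteq\frac14\mathbb B$.

For $w=(v,\tau)$ we have $w^\top a_g(x,\zeta)=(v-\tau g)^\top x+\tau n_g\zeta$. The extra point is thus the unique minimizer exactly on
$$\mathcal C_g=\{(v,\tau):\tau>0,\ \|v/\tau-g\|<20n_g\varepsilon\}.$$
These sets are disjoint because $20n_g<30$. Define $f_0(w)=-1/20$ if $\tau>0$, and $f_0(w)=1/20$ otherwise. Outside $\mathcal C_g$, let the oracle return a minimizer in the cylinder with $\zeta=f_0(w)$. Then $f_g=f_0-\varepsilon\mathbf 1_{\mathcal C_g}$, which gives conditions 1 and 2.

Finally, $N\ge2^{16}(2^BT)^{(d-1)/(d+1)}$. This is at least $2^{B+16}\varepsilon^2T$. It is also at least $2^{B+16}$, because $2^{2B}\le T^{d-1}$. Lemma 2 applies. $\square$

**Strongly convex sets: proof of the lower bound in Theorem 2.** Let $\varepsilon=c_0T^{-2/(d+3)}$ and $\theta=(g,\sqrt{1-\|g\|^2})$. Here $g$ ranges over a largest $3\sqrt\varepsilon$-separated subset of the ball of radius $1/2$. Let $\mathcal A_\theta$ be the intersection of the two unit balls centered at $\pm(1-\varepsilon)\theta$. This lens lies in $\sqrt{2\varepsilon}\,\mathbb B$, and $\theta^\top a$ ranges over $[-\varepsilon,\varepsilon]$ on it.

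Put $\mathcal C_\theta=\{w:|\theta^\top\hat w|\ge1-\varepsilon\}$. Each $w\in\mathcal C_\theta$ has $\hat w$ within $\sqrt{2\varepsilon}$ of $\theta$ or $-\theta$, so these sets are disjoint. If $w\notin\mathcal C_\theta$, the minimizer of $w$ over either ball lies outside the other ball. The minimizer over the lens then lies on both spheres, so $f_\theta(w)=0$. Lemma 2 applies with $f_0=0$ and $B=0$, since $N\ge2^{16}T^{(d-1)/(d+3)}$. $\square$

**Smooth sets.** Adding a ball to the preceding sets would make them smooth, but the ball's contribution to the loss would reveal $\theta$. The next lemma supplies a smooth body whose contribution almost imitates the fixed direction $\mathbf e_d$.

**Lemma 3.** *Let $0<\alpha\le1$ and $\theta=(g,\sqrt{1-\|g\|^2})$ with $\|g\|\le\alpha/20$. There is a $\frac12$-smooth convex body $\mathcal M_\theta\subseteq2\mathbb B$ whose minimizer $a(w)$ is unique for every $w\ne0$ and satisfies*
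$$|\theta^\top a(w)+\mathbf e_d^\top\hat w|\le\alpha^2/10.$$

*Proof.* Write $\mathbf e_d=\gamma\theta+b$ with $b\perp\theta$. Then $\|b\|=\|g\|$ and $\gamma\ge3/4$. Put $\lambda=1-\alpha^2$ and $A(u)=\operatorname{artanh}(\lambda u)$, and define
$$h(w)=\gamma\|w\|+(b^\top w)\,A(\theta^\top\hat w),\qquad h(0)=0.$$

Fix a unit vector $w$. Write $u=\theta^\top w$, $\sigma=\sqrt{1-u^2}$ and $q=1-\lambda^2u^2$. We have
$$q\ge\max\{\sigma^2,\alpha^2\}\ge\sigma\alpha,\qquad |b^\top w|\le\|b\|\sigma,\qquad A'(u)=\lambda/q,\qquad |A''(u)|\le2/q^2.$$
A unit vector $x\perp w$ satisfies $|\theta^\top x|\le\sigma$, and differentiation gives
$$x^\top\nabla^2h(w)x-\gamma=2(b^\top x)(\theta^\top x)A'(u)+(b^\top w)\big((\theta^\top x)^2A''(u)-uA'(u)\big).$$
The right side has absolute value at most $5\|b\|\sigma/q\le1/4$. Homogeneity gives $\nabla^2h(w)w=0$. Hence $h-\frac12\|\cdot\|$ has a positive semidefinite Hessian away from the origin. It is convex on every line that avoids the origin, and by continuity on every line.

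There is therefore a $\frac12$-smooth body $\mathcal M_\theta$ with $\min_{a\in\mathcal M_\theta}w^\top a=-h(w)$ and $a(w)=-\nabla h(w)$. Since $\sigma|A(u)|\le1$, we have $h(w)\le2\|w\|$, so $\mathcal M_\theta\subseteq2\mathbb B$. Finally,
$$\mathbf e_d^\top w-\theta^\top\nabla h(w)=(b^\top w)\Big(1-\frac{\lambda\sigma^2}q\Big)=(b^\top w)\frac{(1-\lambda)(1+\lambda u^2)}q .$$
The absolute value of this quantity is at most $2\|b\|\alpha\le\alpha^2/10$. $\square$

*Proof of the lower bound in Theorem 4.* Let $\alpha=T^{-1/4}$ and $\varepsilon=c_0T^{-(d+3)/(4d+4)}$. Let $g$ range over a largest $60\varepsilon$-separated subset of the ball of radius $\alpha/20$. With $\theta$ as in Lemma 3, put
$$\mathcal A_\theta=\tfrac1{20}\mathcal M_\theta+\mathrm{Conv}\big(\{x\perp\theta:\|x\|\le\tfrac1{20}\}\cup\{-\varepsilon\theta\}\big).$$
This set is $\frac1{40}$-smooth and lies in $\frac14\mathbb B$. Its oracle adds minimizers of the two summands. In the second summand it takes the apex $-\varepsilon\theta$ on
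$$\mathcal C_\theta=\{w:\|w-(\theta^\top w)\theta\|<20\varepsilon\,\theta^\top w\},$$
and a point of the disc elsewhere.

On $\mathcal C_\theta$ we have $\|\hat w-\theta\|<30\varepsilon$, so these sets are disjoint. Gaps add over the two summands, which gives condition 1. Lemma 3 gives condition 2 with $f_0(w)=-\mathbf e_d^\top\hat w/20$. Condition 3 holds with $B=0$ because
$$N\ge\Big(\frac\alpha{1200\varepsilon}\Big)^{d-1}\ge2^{16}\,T^{(d-1)/(2d+2)}\ge2^{16}\max\{1,\varepsilon^2T\}.\qquad\square$$

# 6 Algorithm for Smooth Action Sets

From now on the setting is stochastic, $\mathcal K=\mathcal K_0+r\mathbb B$, $\theta=\mathbf E\ell_t$ and $\Delta=\Delta_\theta$. We assume $\theta\ne0$, since otherwise the regret is zero.

## 6.1 Cutting Planes from Losses Alone

Let $U=(u_1,\dots,u_d)$ be invertible. Let $\mathcal Q=[1,2]^d$, with outer unit normal $\nu$ on its boundary. For $x\in\mathbb R^d$, put $F_x(\xi)=x^\top\mathcal O(U\xi)$ and
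$$M_x=\int_{\partial\mathcal Q}F_x(\xi)\,\xi\,\nu(\xi)^\top\,\mathrm d\xi-\Big(\int_{\mathcal Q}F_x(\xi)\,\mathrm d\xi\Big)I.\tag{1}$$
This matrix is linear in $x$, and its entries have absolute value at most $5\|x\|$.

**Lemma 4.** *We have $\operatorname{tr}M_x=0$. Moreover, for every $j\in[d]$,*
$$(M_xU^{-1}x)_j\le-r\int_{\mathcal Q}\frac{\operatorname{dist}(x,\mathbb R\,U\xi)^2}{\|U\xi\|}\,\mathrm d\xi\le0.$$

*Proof.* Let $\phi(w)=\min_{a\in\mathcal K}w^\top a$. Then $\phi=\phi_0-r\|\cdot\|$, where $\phi_0$ is concave and positively homogeneous.

First suppose that $\phi_0$ is smooth away from the origin. Then $\mathcal O=\nabla\phi$, and the divergence theorem gives
$$M_x=\int_{\mathcal Q}\xi\,\nabla F_x(\xi)^\top\mathrm d\xi=\int_{\mathcal Q}\xi\,x^\top\nabla^2\phi(U\xi)\,U\,\mathrm d\xi.$$
The trace vanishes because $\nabla^2\phi(w)w=0$. The inequality follows from $\xi_j\ge1$ and $\nabla^2\phi(w)\preceq-r(I-\hat w\hat w^\top)/\|w\|$.

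Every support function is a locally uniform limit of support functions that are smooth away from the origin [18, Section 3.4]. Approximate $-\phi_0$ in this way. The gradients stay bounded and converge wherever $\phi_0$ is differentiable. The exceptional set is a cone of measure zero. Its preimage under $U$ meets each facet of $\mathcal Q$ in a set of surface measure zero, because the hyperplane of the facet avoids the origin. Dominated convergence in (1) completes the proof. $\square$

A blind player can estimate $M_\theta$ as follows. Choose uniformly one of $2d+1$ cells, namely $\mathcal Q$ or one of its facets, and draw $\xi$ uniformly from that cell. Submit $U\xi/\|\xi\|_1$ and observe $z$. Output $(2d+1)z\,\xi\nu^\top$ if the cell is a facet, and $-(2d+1)zI$ otherwise. We call this a *probe* of $U$. The minimizer is almost surely unique, so the output has mean $M_\theta$. Its entries lie in $[-5d,5d]$.

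## 6.2 Algorithm

Set
$$\Lambda=\log(4d^2T^3),\quad D=\frac{5d^{3/2}}r,\quad\beta=\frac1{8d},\quad\delta_t=125d^3\sqrt{\Lambda/t},\quad J=20d^2\log(DT).$$

> **Initialization.** Submit independent uniform unit vectors, and let $G_t=-\frac1t\sum_{i\le t}z_iw_i$. Stop as soon as $\|G_t\|\ge(4d/r)\sqrt{2d\Lambda/t}$. Set
> $$n=G_t/\|G_t\|,\qquad \bar s=\min\{1,\,2d\|G_t\|/r\},$$
> $$\mathcal H=\{x:n^\top x=1\},\qquad\mathcal P_0=\mathcal H\cap[-5d/r,5d/r]^d.$$

> **Procedure Localize$(\mathcal P)$**, for a closed convex set $\mathcal P\subseteq\mathcal P_0$.
> Start with the ball $\mathcal E$ in $\mathcal H$ of center $n$ and radius $D$. Repeat the following steps.
> 1. While $\mathcal E(4\beta)\not\subseteq\mathcal P$, cut $\mathcal E$ with a halfspace that contains $\mathcal P$ and omits a point of $\mathcal E(4\beta)$.
> 2. Write $\mathcal E=\{\mu+Av:v\in\mathbb R^{d-1},\|v\|\le1\}$. Set $u_j=\mu+\beta A\mathbf e_j$ for $j<d$, and $u_d=\mu$.
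> 3. *(Test.)* Probe $U$ repeatedly. After $t$ probes, let $\widetilde M$ be their average and let $\tilde c_j(x)=(\widetilde MU^{-1}x)_j$. As soon as $\max_{x\in\mathcal E(4\beta)}\tilde c_j(x)>2\delta_t$ for some $j$, cut $\mathcal E$ with $\{x:\tilde c_j(x)\le2\delta_t\}$ and end the test.

> **Algorithm 1.** Run the initialization, and then Localize$(\mathcal P_0)$.

All procedures halt after round $T$. If a call of Localize makes more than $J$ cuts, or an instruction is undefined, the player submits a fixed objective from then on.

Algorithm 1 only needs to maximize linear functions over ellipsoids, so each round and each cut costs $\mathrm{poly}(d)$ operations. This proves the last claim of Theorem 3. Appendix A proves the regret bounds.

*Remark 1 (unobserved contexts).* The analysis uses the feedback only through the facts that it lies in $[-1,1]$ and has conditional mean $\theta^\top\mathcal O(w_t)$. It therefore extends to random action sets by passing to their mean, as in [19].

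For example, let the optimizer choose from $\{0,x_t\}$, where the $x_t$ are i.i.d. and independent of the losses. Suppose that their density, relative to the uniform law on $\mathbb B$, lies between known constants $c_1,c_2>0$. The mean set is $\mathcal K=\{\mathbf E[\chi(x_t)x_t]:0\le\chi\le1\}$. For the uniform law it is a ball $r_d\mathbb B$ with $r_d=\Theta(d^{-1/2})$. The construction is additive in the measure, so $c_1r_d\mathbb B$ is a Minkowski summand of $\mathcal K$, and $\mathcal K$ is a summand of $c_2r_d\mathbb B$. Thus $\mathcal K$ is smooth and strongly convex. Algorithm 1 then has $\tilde O(\sqrt T)$ regret against the best policy, although it sees neither the contexts nor the decisions.

## A Regret Analysis of Algorithm 1

By the Azuma–Hoeffding inequality, an average of $t$ samples in $[-b,b]$ with a common conditional mean is within $b\sqrt{2\Lambda/t}$ of that mean, except with probability $2\exp(-\Lambda)$. Apply this to the coordinates of each $G_t$, the entries of each $\widetilde M$, and the empirical means in Algorithm 2. There are at most $dT+d^2T^2+T^2\le2d^2T^2$ such averages. All the bounds thus hold with probability at least $1-1/T$. We work on this event, whose complement contributes at most $2$ to $\bar R_T$.

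**Lemma 5.** *The gaps during the initialization sum to at most $\mathrm{poly}(d,1/r)\sqrt{\Lambda T}$. If the initialization stops, then $s:=n^\top\theta$ satisfies*
$$\frac r{4d}\|\theta\|\le s\le\|\theta\|\le\bar s\le\frac{4d}r\|\theta\|.$$

*Proof.* Let $G=-\mathbf E[w\,\theta^\top\mathcal O(w)]$ for a uniform unit vector $w$. Clearly $\|G\|\le\|\theta\|$. The point $\mathcal O_0(w)=\mathcal O(w)+rw$ minimizes $w$ over $\mathcal K_0$. Pair each $w$ with its mirror image in $\theta^\perp$, and apply the first inequality of Lemma 1(c) to $\mathcal O_0$ with $x=\theta$. This shows that $\mathbf E[(\theta^\top w)\,\theta^\top\mathcal O_0(w)]\le0$. Hence
$$\theta^\top G\ge r\,\mathbf E(\theta^\top w)^2=r\|\theta\|^2/d.$$

Put $\eta_t=\sqrt{2d\Lambda/t}$, so that $\|G_t-G\|\le\eta_t$. If the initialization continues after round $t$, then $r\|\theta\|/d\le\|G\|\le5d\eta_t/r$. The next gap is then at most $2\|\theta\|\le10d^2\eta_t/r^2$. Summing over $t$ proves the first claim.

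At the stopping time, $\eta_t\le\frac r{4d}\|G_t\|$. This implies $\|G_t\|\le2\|\theta\|$ and $\eta_t\le\frac r{2d}\|\theta\|$. Therefore $\theta^\top G_t\ge\frac r{2d}\|\theta\|^2$ and $\|G_t\|\ge\frac r{2d}\|\theta\|$. The stated inequalities follow. $\square$

Define the target $p=\theta/s\in\mathcal H$ and the small ball $\mathcal Z=\{x\in\mathcal H:\|x-p\|\le1/T\}$. Lemma 5 gives $\|p\|\le4d/r$, so $\mathcal Z\subseteq\mathcal P_0\subseteq D\mathbb B$. Set
$$\kappa=\frac r{96d^3D^3},\qquad P=\frac{375d^3}{\beta\kappa}=\mathrm{poly}(d,1/r).$$

**Lemma 6.** *Suppose $\mathcal Z\subseteq\mathcal P$. Then Localize$(\mathcal P)$ maintains $\mathcal Z\subseteq\mathcal E$ and makes at most $J$ cuts. If a test has not ended after $t$ probes, then $\alpha:=\max_j\|u_j-p\|$ satisfies*
$$s\alpha^2\le P\sqrt{\Lambda/t}.\tag{2}$$

*Proof.* Consider a test that starts with $\mathcal Z\subseteq\mathcal E$, and let $c_j(x)=(M_\theta U^{-1}x)_j$. For $x=\mu+Av\in\mathcal E$ we have $U^{-1}x=(v/\beta,\;1-\sum_iv_i/\beta)$, so $\|U^{-1}x\|_1\le17d^2$. Consequently,
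$$|\tilde c_j(x)-c_j(x)|\le17d^2\cdot5d\sqrt{2\Lambda/t}\le\delta_t\qquad(x\in\mathcal E).\tag{3}$$

For $x\in\mathcal Z$, the entries of $M_\theta-sM_x$ have absolute value at most $5/T$. Applying Lemma 4 to $x$ gives $c_j(x)\le85d^2/T\le\delta_t$. By (3), the cut that ends the test keeps $x$. The cuts in Step 1 also keep $\mathcal Z$. The initial volume is $(DT)^{d-1}\mathrm{Vol}(\mathcal Z)$, so Theorem 5 bounds the number of cuts by $J$.

We next show that $p$ satisfies each inequality with a margin. Let $y=U\xi/\|\xi\|_1$ with $\xi\in\mathcal Q$. Step 1 ensures $\|y\|\le D$, and hence $\|U\xi\|\le2dD$. Every line in $\mathcal H$ is at distance at least one from the origin. Computing the area of the triangle $0,y,p$ in two ways therefore gives $\operatorname{dist}(p,\mathbb Ry)\ge\|y-p\|/D$. For uniform $\xi\in\mathcal Q$, the coordinates are independent with variance $1/12$, so
$$\mathbf E\|y-p\|^2\ge\frac1{4d^2}\,\mathbf E\Big\|\sum_j\xi_j(u_j-p)\Big\|^2\ge\frac{\alpha^2}{48d^2}.$$
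Since $M_\theta=sM_p$, Lemma 4 yields $c_j(p)\le-\kappa s\alpha^2$ for every $j$.

The trace of $M_\theta$ is zero, so some $j$ has $c_j(u_j)=(M_\theta)_{jj}\ge0$. The point $x'=u_j+\beta(u_j-p)$ lies in $\mathcal E(4\beta)$ and satisfies $c_j(x')\ge\beta\kappa s\alpha^2$. If the test has not ended, then (3) forces $c_j(x')\le3\delta_t$. This is (2). $\square$

*Proof of the regret bounds in Theorem 3.* There are at most $J+1$ tests, and the first probe of each has gap at most $2$. Probe $t+1$ submits a point $y$ with $\|y-p\|\le\alpha$. By Lemma 1(a), the bound $s\le1$, and (2),
$$\Delta(y)\le2s\alpha\le2P^{1/2}(\Lambda/t)^{1/4}.$$

Now suppose that the set is also $\rho$-strongly convex. Both $y$ and $p$ have norm at least one, so $\|\hat y-\hat p\|\le\alpha$. Also $\|\theta\|\le Ds$. Lemma 1(b) and (2) give
$$\Delta(y)\le\tfrac12\rho Ds\alpha^2\le\tfrac12\rho DP\sqrt{\Lambda/t}.$$
Sum these bounds over $t\le T$ and over the tests, and add the cost in Lemma 5. $\square$

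## B Algorithm with the Optimal Exponent

Algorithm 2 alternates localization with a search on a net. Localization keeps the net small. The search produces a convex set inside which the next localization is cheap. We make no claim of computational efficiency for this algorithm.

Let $m=\lceil d\log(2DT)\rceil$. For $k\ge0$, set
$$N_k=\lceil2^k/\bar s^2\rceil,\qquad\alpha_k=2DP^{1/2}\Lambda^{1/4}2^{-k/4},\qquad h_k=2^{-k(d+3)/(4d+4)},$$
$$\varepsilon_k=\bar sh_k,\qquad\gamma_k=(7dm+5)\varepsilon_k.$$

> **Algorithm 2.** Run the initialization. Then perform the following steps for stages $k=1,2,\dots$
> 1. Run Localize$(\mathcal P_{k-1})$ from the start, until some test has made $N_k$ probes without ending. With $\mu$ the current center, let $\mathcal Y=\mathcal P_0\cap(\mu+\alpha_k\mathbb B)$.
> 2. Take a maximal $h_k$-separated set $\Gamma\subseteq\mathcal Y$. Make $\lceil2\Lambda/\varepsilon_k^2\rceil$ passes, each submitting every remaining point of $\Gamma$ once. After pass $i$, drop each point whose mean observed loss exceeds the smallest remaining mean by more than $\gamma_k+2\sqrt{2\Lambda/i}$.
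> 3. For a dropped point, set $\widetilde\Delta(y)=\gamma_k$. For a remaining point, let $\widetilde\Delta(y)$ be the excess of its mean over the smallest remaining mean, truncated at $\gamma_k$.
> 4. Let $\pi:\mathcal Y\to\Gamma$ be a nearest-point map, and put $\Phi_u(y)=\pi\big((1-\frac1d)y+\frac1du\big)$. Call $u\in\Gamma$ *plausible* if
> $$\widetilde\Delta(\Phi_u(y))\le\widetilde\Delta(y)+7d\varepsilon_k\qquad\text{for all }y\in\Gamma.$$
> 5. Let $\mathcal P_k$ consist of the points of $\mathcal P_0$ within distance $2h_k$ of the convex hull of the plausible points.

Step 2 is successive elimination [20] with an added tolerance.

## C Regret Analysis of Algorithm 2

In this appendix, $\lesssim$ hides a factor $C_{d,r}(\log2T)^{C_d}$. We work on the event from Appendix A, and show by induction that $\mathcal Z\subseteq\mathcal P_k$. Fix a stage $k$, assume $\mathcal Z\subseteq\mathcal P_{k-1}$, and drop the index from $h_k,\varepsilon_k,\gamma_k$.

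If Step 2 is reached, then $2^k\le N_k\le T$, so $1/T\le h\le2^{-k/4}$. Lemma 5 gives $\bar s/s\le D^2$. Together with (2), this yields $\|\mu-p\|\le\alpha_k/2$, and hence $\mathcal Z\subseteq\mathcal Y$. The size of the net satisfies
$$|\Gamma|\le(3\alpha_k/h)^{d-1}\lesssim2^{k(d-1)/(2d+2)}=2^kh^2.\tag{4}$$

**Lemma 7.** *The gaps in Step 2 sum to $\lesssim2^kh/\bar s$. If that step is completed, then $|\widetilde\Delta(y)-\min\{\Delta(y),\gamma\}|\le4\varepsilon$ for all $y\in\Gamma$.*

*Proof.* By Lemma 1(a), a best point of $\Gamma$ has gap at most $2sh\le2\varepsilon$. The confidence bounds show that it is never dropped, and that every dropped point has gap greater than $\gamma$. The final means of the remaining points are accurate to within $\varepsilon$. This proves the second claim.

A point that survives pass $i$ has gap at most $2\varepsilon+\gamma+4\sqrt{2\Lambda/i}$. Summing over the passes, each point costs $\lesssim1/\varepsilon$. The first claim now follows from (4). $\square$

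The objectives of small gap need not form a convex set. The next lemma shows why we may nevertheless take the convex hull in Step 5.

**Lemma 8.** *If the stage is completed, then $\mathcal Z\subseteq\mathcal P_k$. Moreover, every point of $\mathcal P_k$ is within distance $(d+3)h$ of a point $y\in\Gamma$ with $\Delta(y)\le\gamma$.*

*Proof.* Let $u=\pi(p)$ and $y\in\Gamma$. We can write $\Phi_u(y)=(1-\frac1d)y+\frac1dx$ with $\|x-p\|\le(d+1)h$. Lemma 1(c), applied with the vector $sx$, gives $\Delta(\Phi_u(y))\le\Delta(y)+2(d+1)\varepsilon$. Since $2(d+1)+8\le7d$, Lemma 7 shows that $u$ is plausible. As $1/T\le h$, we obtain $\mathcal Z\subseteq\mathcal P_k$.

Let $\mathcal S$ be the convex hull of the plausible points, and let $x\in\mathcal S$. By Carathéodory's theorem in $\mathcal H$, the point $x$ is a convex combination of at most $d$ plausible points. One of them has weight at least $1/d$. Hence $x=(1-\frac1d)x'+\frac1dv$ for some $x'\in\mathcal S$ and some plausible $v$. Repeating this step gives points $x_0,\dots,x_m=x$ in $\mathcal S$ and plausible points $v_1,\dots,v_m$ such that
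$$x_i=(1-\tfrac1d)x_{i-1}+\tfrac1dv_i.$$

Choose $y_0\in\Gamma$ with $\widetilde\Delta(y_0)=0$, and put $y_i=\Phi_{v_i}(y_{i-1})$. Then $\|y_i-x_i\|\le(1-\frac1d)\|y_{i-1}-x_{i-1}\|+h$. It follows that
$$\|y_m-x\|\le2D\exp(-m/d)+dh\le(d+1)h.$$
Plausibility gives $\widetilde\Delta(y_m)\le7dm\varepsilon<\gamma-4\varepsilon$, so $\Delta(y_m)<\gamma$ by Lemma 7. Finally, every point of $\mathcal P_k$ is within $2h$ of $\mathcal S$. $\square$

**Lemma 9.** *Every objective submitted in Step 1 of stage $k+1$ has gap $\lesssim\bar sh_k$.*

*Proof.* For $k=0$, every gap is at most $2\|\theta\|\le2\bar s$. Now let $k\ge1$. A submitted point $y$ lies in $\mathcal E(\beta)$, and $p\in\mathcal E$ by Lemma 6. Therefore
$$y'=y+\beta(y-p)\in\mathcal E(4\beta)\subseteq\mathcal P_k.$$
Lemma 8 gives a point $y''$ with $\|y'-y''\|\le(d+3)h_k$ and $\Delta(y'')\le\gamma_k$. Put $x=p+(y'-y'')/\beta$, so that $y=(y''+\beta x)/(1+\beta)$. Lemma 1(c), applied with $sx$, yields
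$$\Delta(y)\le\gamma_k+2s(d+3)h_k/\beta\lesssim\bar sh_k.\qquad\square$$

*Proof of the upper bound in Theorem 4.* Let $\omega=(3d+1)/(4d+4)$, which exceeds $1/2$. The initialization costs $\lesssim\sqrt T$. If $\bar s^2T<1$, the remaining rounds cost at most $2\bar sT\le2\sqrt T$.

Otherwise, every stage $k$ that begins satisfies $2^k\le2\bar s^2T$. This is immediate for $k=1$, and it follows from $N_{k-1}\le T$ for $k\ge2$. By Lemma 6, Step 1 of stage $k$ lasts at most $(J+1)N_k$ rounds. Since $h_{k-1}\le2h_k$, Lemmas 7 and 9 bound the cost of the whole stage by
$$\lesssim\frac{2^kh_k}{\bar s}=\frac{2^{k\omega}}{\bar s}.$$
Summing over the stages gives a cost $\lesssim\bar s^{\,2\omega-1}T^\omega\le T^\omega$. $\square$
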